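# Optimal Delay Exponents for Deterministic Online Learning in Strongly Monotone Aggregative Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, what feedback delays cost when players track the generalized Nash equilibrium of a time-varying aggregative game (AG). The games are strongly monotone. They have a linear aggregate of dimension $m$, gradients that are Lipschitz in the players' own strategies, and a smooth time-varying coupled constraint with bounded multipliers. Each player receives, $\tau$ rounds late, its gradient at its own estimate of the aggregate. Let $T$ be the learning time, $\Theta$ the path length of the equilibrium, and $d=\tau+1$. For deterministic algorithms on a fixed network with unrestricted messages, the minimax tracking error has order $d(1+\Theta)+\kappa d^{(m-1)/m}\Theta$ when the gradients are $\kappa$-Lipschitz in the aggregate and $m\ge2$. It has order $d(1+\Theta)+\sqrt{d^{m/(m+1)}T\Theta}$ when their dependence on the aggregate is only bounded. Both rates are capped at $T$, and the second is also the minimax dynamic regret for Lipschitz costs. One formula covers every $m$ and every Hölder exponent. In particular, a delay can be polynomially cheaper than slowing the clock by the factor $d$.**

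***Index Terms*—Aggregative games, dynamic regret, feedback delays, generalized Nash equilibrium, minimax rates.**

## I. INTRODUCTION

In electricity markets and other resource-sharing systems, many players interact through a few quantities, such as the total load. These systems are modeled as AGs. When costs and shared constraints change with time, the players must follow a moving generalized Nash equilibrium (GNE) using past feedback [2], [3].

Liu, Lu, Xiao, Wei and Zheng [1] introduced feedback delays into this problem and asked how much they cost. Write $d=\tau+1$. With the best learning rate, their bounds on regret and constraint violation have order at least $T^{5/6}d^{1/3}(1+\Theta)^{1/6}$. Non-identical delays were later treated in [4].

Sharper results exist for neighboring problems. Without coupled constraints, gradient play is a contraction in smooth strongly monotone games [5], [6]. Holding each iterate for $d$ rounds then gives tracking error $\mathcal O(\kappa^2d(1+\Theta))$, where $\kappa$ is the condition number. In online convex optimization, the delayed dynamic regret is $\mathcal O(\sqrt{dT(1+\Theta)})$ [8], [9], which is optimal against arbitrary comparators [7], [9]. For a fixed monotone variational inequality, the delay multiplies the optimal round complexity [10]. In each case the delay acts as a slower clock: one pays $d$ times the undelayed cost of $T/d$ rounds. Delayed binary search improves on this by a logarithmic factor [11]. The tracking lower bound of [12] involves the condition number, but concerns undelayed methods in infinite dimension.

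We show that AGs obey a different law, set by the dimension of the aggregate. Our results concern strongly monotone AGs with a linear aggregate, under the smoothness and multiplier conditions of Section II. The contributions are as follows.

1) We find the minimax tracking error of deterministic algorithms, up to logarithms, jointly in the learning time, the path length, the delay and the coupling strength. The coupling may be Lipschitz, Hölder or merely bounded. The exponents depend on $m$ and not on the number of players.

2) We give algorithms that attain this error without knowing the path length. They spread the players' estimates of the aggregate over a small region while feedback is outstanding. For bounded coupling, the algorithm uses only projections, centroids and convex subproblems.

3) The matching lower bounds hold even for centralized algorithms. They also show that holding the strategies and estimates fixed until feedback arrives can lose a polynomial factor in the delay.

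The assumptions here and in [1] are not nested. That paper allows nonlinear aggregates, requires less smoothness in the players' own strategies, and uses short messages. We allow non-Lipschitz coupling. We borrow the center-of-gravity method [13], [14], accuracy certificates [15] and $\varepsilon$-nets [16]. The new step is to bound, from both sides, how far an equilibrium must move to stay hidden from the outstanding queries.

Section II states the model, Section III the algorithms and theorems, and Section IV an example. Section V concludes, and the proofs are in the Appendix.

*Notations.* $\|\cdot\|$ is the Euclidean norm, $\mathbb B(u,R)$ is a closed ball, and $\mathbb B(R)=\mathbb B(0,R)$. $\Pi_S$ is the projection onto $S$, $[z]_+=\max\{z,0\}$, $\mathbf e_j$ is a coordinate vector, and $0^0=1$. The length of a sequence $q$ is $L(q)=\sum_t\|q_t-q_{t-1}\|$. Constants in $\mathcal O(\cdot)$, and positive constants $c$, depend only on $m$ and on the parameters $D,\ell,\Lambda$ below.

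## II. PROBLEM FORMULATION

### A. AG with feedback delays

Players $i\in\mathcal V=\{1,\dots,N\}$ communicate over digraphs $\mathcal G_t=(\mathcal V,\mathcal E_t)$. Player $i$ has a convex compact strategy set $\Omega_i\subset\mathbb R^{n_i}$, and $\Omega=\prod_i\Omega_i$. The aggregate is $s(x)=Bx=\sum_iB_ix_i\in\mathbb R^m$, in coordinates for which $BB^\top=I$. At time $t$, player $i$ faces
$$\min_{x_i\in\Omega_i}J_{i,t}(x)=h_{i,t}(x_i,s(x))\quad\text{s.t.}\quad g_t(x)=\sum_{j}g_{j,t}(x_j)\le0.\tag{1}$$
Its gradient at an estimate $\eta$ of the aggregate is
$$H_{i,t}(x_i,\eta)=\nabla_y\,h_{i,t}\big(y,\eta+B_i(y-x_i)\big)\big|_{y=x_i}.$$
Let $H_t(x,\eta)$ stack these vectors, and put $F_t(x)=H_t(x,Bx)$.

The feedback is that used by the algorithm of [1]. In round $t$, player $i$ selects $x_{i,t}\in\Omega_i$ and an estimate $\eta_{i,t}\in\mathbb R^m$. At the end of round $t+\tau$, it receives $H_{i,t}(x_{i,t},\eta_{i,t})$, $g_{i,t}(x_{i,t})$ and $\nabla g_{i,t}(x_{i,t})$. Nothing else about game $t$ is revealed.

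### B. Assumptions for the AG model

*Assumption 1:* The union of any $Q$ consecutive digraphs is strongly connected. Message sizes are unrestricted.

*Assumption 2:* There are constants $D,\ell\ge1$ and $\Lambda\ge0$ such that $\operatorname{diam}\Omega\le D$ and, for all $t$:

1) On $\Omega+\mathbb B(1)$, we have $\langle F_t(x)-F_t(y),x-y\rangle\ge\|x-y\|^2$, and $H_t(\cdot,\eta)$ is $\ell$-Lipschitz for every $\eta$.

2) $g_t$ is convex and has an $\ell$-Lipschitz gradient.

3) There is a variational GNE $x_t^*\in\Omega$ with a multiplier $\lambda_t^*\in[0,\Lambda]$. That is, $g_t(x_t^*)\le0$, $\lambda_t^*g_t(x_t^*)=0$, and
$$\langle F_t(x_t^*)+\lambda_t^*\nabla g_t(x_t^*),z-x_t^*\rangle\ge0\quad\text{for all }z\in\Omega.\tag{2}$$

*Assumption 3:* There are $\kappa\ge1$ and $\alpha\in[0,1]$ such that, for all $t$, $x\in\Omega$ and $\eta,\eta'\in\mathbb R^m$,
$$\|H_t(x,\eta)-H_t(x,\eta')\|\le\kappa\|\eta-\eta'\|^\alpha.$$

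The monotonicity constant is normalized to one, and it makes $x_t^*$ unique. The case $\alpha=1$ is the coupling condition of [1]. The case $\alpha=0$ asks only for bounded dependence on the aggregate. Within these assumptions, the functions and multipliers may change arbitrarily between rounds.

### C. Performance metrics

The tracking error, dynamic regret and constraint violation are
$$\mathcal R_e^T=\sum_{t=1}^T\|x_t-x_t^*\|,\qquad \mathcal R_i^T=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),\qquad \mathcal R_g^T=\sum_{t=1}^T[g_t(x_t)]_+.$$
If $J_{i,t}$ is $\mu^J$-Lipschitz in $x_i$ and $g_t$ is $l_g$-Lipschitz, then
$$\mathcal R_i^T\le\mu^J\mathcal R_e^T,\qquad \mathcal R_g^T\le l_g\mathcal R_e^T.\tag{3}$$
Throughout, $\Theta$ is an upper bound on $\sum_{t<T}\|x_{t+1}^*-x_t^*\|$.

## III. MAIN RESULTS

For an integer $d\ge1$, define
$$\phi(\Delta)=\max\Big\{\Delta,\ \ \sqrt\kappa\,\big(\Delta d^{-\frac1{m+1}}\big)^{\frac{1+\alpha}2},\ \ \big(\kappa\Delta d^{-\frac1m}\big)^{\frac1{2-\alpha}}\Big\},\tag{4}$$
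where the third entry is omitted if $m=1$. The minimax rate will be
$$\mathcal M_d=\min\{T,\ d+T\phi(d\Theta/T)\}.\tag{5}$$

Both algorithms use $d=\tau+1+(N-1)Q$. The players relay everything they receive, so all of them know the feedback of round $t$ before round $t+d$. The first $d$ rounds distribute the $\Omega_i$, the $B_i$ and the initial strategies. The players know $T$ and the model constants, but not $\Theta$, and they break ties by a common rule. Put
$$l_T=\log(2\kappa T),\qquad j_0=\lceil\log_2(\kappa T^2)\rceil,\qquad \mathcal D=\{2^{-j}D:0\le j\le j_0\}.$$

Time is divided into epochs of equal length. Within an epoch, the strategy profile $x$ stays fixed and only the common estimate varies. A round whose feedback is used is called a *probe*. We number the probes of an epoch $t=1,2,\dots$, and index $0$ denotes the start of the epoch. Write $f_t=H_t(x,\eta_t)$ and $\hat g_t(y)=g_t(x)+\langle\nabla g_t(x),y-x\rangle$.

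A *search at radius $R$* acts on a convex candidate set $P\subset\mathbb R^m$ that shrinks as feedback arrives. It repeats the following step a fixed number $\mathcal O(l_T)$ of times, given by Lemma 3. Take the centroid $u$ of $P+\mathbb B(R/2)$, or any $u$ if $P$ is empty. Send a batch of probes around $u$, and wait $d$ rounds.

**Algorithm 1 (for $\alpha=0$).** Let $G=(\kappa+6\ell)D$ and $M=\ell^2+\Lambda\ell$. Each epoch proceeds as follows.

1) For every probe, let $(\pi_t,\lambda_t)$ maximize, over $\|\pi\|\le G$ and $0\le\lambda\le\Lambda$,
$$\min_{y\in\Omega}\Big\{\langle f_t,y\rangle+\lambda\hat g_t(y)+\langle\pi,\eta_t-By\rangle+\tfrac M2\|y-x\|^2\Big\}.\tag{6}$$
The corresponding minimizer $y_t$ has components
$$y_{i,t}=\Pi_{\Omega_i}\big(x_i-(f_{i,t}+\lambda_t\nabla g_{i,t}(x_i)-B_i^\top\pi_t)/M\big).$$

2) For each $R\in\mathcal D$, put $r=Rd^{-1/(m+1)}$ and run a search at radius $R$. A batch runs $\lceil R/r\rceil$ times through a smallest $r$-net of $\mathbb B(u,2R)$, which takes $\mathcal O(d)$ probes. The set $P$ consists of the starting points $q_0\in\mathbb B(Bx,D)$ of sequences $q$ with $L(q)\le R$ and $\langle\pi_t,\eta_t-q_t\rangle>2Gr$ for all probes so far.

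3) Each player replaces $x_i$ by $\sum_t\omega_ty_{i,t}$, where the probability vector $\omega$ minimizes
$$\max_{q_0\in\mathbb B(Bx,D),\ L(q)\le D}\Big\{\sum_t\omega_t\langle\pi_t,\eta_t-q_t\rangle-4Gd^{-\frac1{m+1}}L(q)\Big\}.\tag{7}$$

For general $\alpha$, we use all the information in the feedback. A point is *compatible* with a probe if it is the variational GNE of some game that satisfies Assumptions 2 and 3, with the same $\Omega$, $B$ and constants, and returns the observed feedback.

A *scenario* is a finitely valued random sequence $p=(p_0,p_1,\dots)$ in $\Omega$ such that $p_t$ is compatible with probe $t$, for all probes so far. Write $\sigma(p_t)^2=\mathbb E\|p_t-\mathbb Ep_t\|^2$. Scenarios serve only to convexify the set of possible equilibrium paths. The algorithm is deterministic.

**Algorithm 2 (for any $\alpha$).** Let $\gamma=1/(300D\ell(1+\Lambda))$. Each epoch has a scale $\rho\in\mathcal D$, initially $D$, and a radius $R=\gamma\phi^{-1}(\rho)\le\gamma\rho$. Call a scenario *ambiguous* if
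$$\mathbb EL(p)\le R,\qquad \|\mathbb Ep_0-x\|\le2\gamma\rho,\qquad \sigma(p_t)\ge\rho\ \text{ for all }t.\tag{8}$$

1) Run a search at radius $R$ with $P=\{B\,\mathbb Ep_0:p\text{ is ambiguous}\}$. A batch consists of the probes $u+4R\xi_1,\dots,u+4R\xi_b$. The points $\xi_j$ are those of Lemma 4, with the constant $A$ of Lemma 5.

2) Let $S=\{\mathbb Ep_0:p\text{ is a scenario with }\mathbb EL(p)\le R/2\}$. If $\operatorname{dist}(x,S)<\gamma\rho$, keep $x$ and halve $\rho$. This is a *halving epoch*.

3) Otherwise, move $x$ a distance $\gamma\rho$ toward its projection onto the closure of $S$, or keep $x$ if $S$ is empty, and double $\rho$. This is a *doubling epoch*.

A change that would take $\rho$ outside $\mathcal D$ is skipped. The sets $P$ and $S$ are convex, because expectations are linear and variances are concave under mixing.

*Remark 1:* Computation is exact and is not charged. In Algorithm 1, each probe calls for a concave maximization in $m+1$ variables whose gradient is a sum of local terms. Algorithm 2 identifies the minimax rate and is not claimed to be efficient.

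*Theorem 1:* Suppose that Assumptions 1, 2 and 3 hold, and let $d=\tau+1+(N-1)Q$.

1) If $\alpha=0$, Algorithm 1 achieves $\mathcal R_e^T=\mathcal O(\mathcal M_d\,l_T^2)$.

2) For every $\alpha\in[0,1]$, Algorithm 2 achieves $\mathcal R_e^T=\mathcal O(\mathcal M_d\,l_T^3)$.

For Lipschitz costs and constraints, (3) gives the corresponding bounds on $\mathcal R_i^T$ and $\mathcal R_g^T$.

*Proof:* See Appendix B.

*Theorem 2:* Let $m\ge1$, $N\ge m+1$, $T\ge1$, $\tau\ge0$, $\Theta\ge0$, $\kappa\ge1$ and $\alpha\in[0,1]$. There are $\Omega$ and $B$ with the following property. For every deterministic algorithm, even a centralized one, some sequence of games satisfies Assumptions 2 and 3 with $(D,\ell,\Lambda)=(2\sqrt{m+1},2,0)$, has path length at most $\Theta$, and forces
$$\mathcal R_e^T\ge c\,\mathcal M_{\tau+1}.$$
If $\alpha=0$, the costs can be taken $\mathcal O(\kappa)$-Lipschitz in the players' own strategies, and also $\mathcal R_1^T\ge c\,\mathcal M_{\tau+1}$.

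*Proof:* See Appendix C.

The two tracking bounds differ by $\mathcal O(l_T^3)$ times $1+(N-1)Q/(\tau+1)$. The latter factor is bounded on a fixed network, and is at most two once $\tau\ge NQ$. The main cases are listed below, with every rate capped at $T$.

| Coupling | Minimax tracking error | Lower bound for waiting algorithms |
|---|---|---|
| Lipschitz, $m=1$ | $d(1+\Theta)+\sqrt{\kappa d}\,\Theta$ | $\sqrt\kappa\,d\,\Theta$ |
| Lipschitz, $m\ge2$ | $d(1+\Theta)+\kappa d^{(m-1)/m}\Theta$ | $\kappa d\,\Theta$ |
| Bounded | $d(1+\Theta)+\sqrt{\kappa d^{m/(m+1)}T\Theta}$ | $\sqrt{\kappa dT\Theta}$ |

A *waiting algorithm* keeps its strategies and estimates fixed over each block of $d=\tau+1\le T$ rounds. Against games that are constant on blocks, it is an undelayed algorithm with $\lfloor T/d\rfloor$ rounds. Theorem 2 with zero delay then gives the last column.

*Remark 2:* The exponent for $\alpha=0$ has a simple explanation. The environment can hide a strategy error $\epsilon$ while the equilibrium aggregate stays about $r=\epsilon^2/\kappa$ away from every estimate. Suppose that $d$ estimates fill a ball of radius $R$. The aggregate must either leave the ball, at cost $R$, or dodge about $d(r/R)^m$ estimates, at cost $r$ each. These costs balance at $R=rd^{1/(m+1)}$.

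*Remark 3:* For fixed $\kappa$ and a fixed network, sublinear tracking error is achievable if $(\tau+1)(1+\Theta)\log^6T=o(T)$. No deterministic algorithm guarantees it unless $(\tau+1)(1+\Theta)=o(T)$. The bounds of [1] are sublinear only if $(\tau+1)^2(1+\Theta)=o(T)$.

## IV. AN EXAMPLE

Consider a fixed network of prosumers with scalar trades in bounded intervals, a coupled constraint as in Assumption 2, and costs
$$J_{i,t}(x)=c_{i,t}(x_i)+\psi_t\Big(N^{-1/2}\sum_jx_j\Big).$$
Here $1\le c_{i,t}''\le\ell$, and $\psi_t$ is a differentiable convex imbalance charge with $|\psi_t'|\le1$. The marginal charge may switch arbitrarily steeply between a surplus price and a shortage price. No uniform Lipschitz constant is then available, but Assumption 3 holds with $m=1$, $\alpha=0$ and $\kappa=2$.

Take $\tau=\lceil T^{1/2}\rceil$ and $\Theta=T^{1/4}$. Algorithm 1 has tracking error $\mathcal O(T^{3/4}\log^2T)$. The rate $\sqrt{\tau T\Theta}$ has order $T^{7/8}$, and the rate in [1] exceeds $T$.

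## V. CONCLUSIONS

Under Assumptions 1, 2 and 3, formula (5) gives the minimax tracking error of deterministic algorithms on a fixed network, up to logarithms. The dimension of the aggregate determines how much of the waiting time can be recovered. We leave open whether randomization improves the exponents against an oblivious environment, and whether the same rates hold for nonlinear aggregates.

## VI. APPENDIX

### A. Some preliminary lemmas

The entries of (4) are powers of $\Delta$ with exponents in $[1/2,1]$. Hence, for $a\ge1$,
$$\sqrt a\,\phi(\Delta)\le\phi(a\Delta)\le a\,\phi(\Delta),\qquad \sum_{k=1}^K\phi(\Delta_k)\le3K\phi\Big(\frac1K\sum_{k=1}^K\Delta_k\Big).\tag{9}$$

*Lemma 1:* Consider one game satisfying Assumptions 2 and 3, with equilibrium $p$. Let $x,z\in\Omega$ and $f=H(x,\eta)$, and let $\hat g$ be the linearization of $g$ at $x$. Suppose that $\zeta=\|\eta-Bz\|\le1$, and put $\tilde z=z+B^\top(\eta-Bz)$. Then
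$$\begin{aligned}\|\tilde z-p\|^2\le{}&\langle f,z-p\rangle+\Lambda[\hat g(z)]_++\tfrac{\Lambda\ell}2\|z-x\|^2\\&+\zeta\big(\ell\|x-p\|+\kappa\|\eta-Bp\|^\alpha\big)+\ell\|\tilde z-x\|\,\|\tilde z-p\|.\end{aligned}\tag{10}$$

*Proof:* We have $B\tilde z=\eta$ and $\|\tilde z-z\|=\zeta$. Strong monotonicity gives
$$\|\tilde z-p\|^2\le\langle f-F(p),z-p\rangle+\langle f-F(p),\tilde z-z\rangle+\langle F(\tilde z)-f,\tilde z-p\rangle.$$
By (2), convexity and complementarity, $-\langle F(p),z-p\rangle\le\lambda^*g(z)$. Also $g(z)\le\hat g(z)+\frac\ell2\|z-x\|^2$. Finally, $\|f-F(p)\|\le\ell\|x-p\|+\kappa\|\eta-Bp\|^\alpha$ and $\|F(\tilde z)-f\|\le\ell\|\tilde z-x\|$. ∎

The next lemma says that a widely spread family of compatible points cannot have its mean aggregate close to the probe.

*Lemma 2:* Let $p$ be a finitely valued random point whose values are compatible with a probe at $(x,\eta)$. Put $z=\mathbb Ep$, $\sigma=\sigma(p)$, $w=\mathbb E\|B(p-z)\|$ and $\zeta=\|\eta-Bz\|$. If $\|z-x\|\le8\gamma\sigma$ and $\zeta\le8\gamma\sigma$, then
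$$\sigma^2\le2\kappa\zeta(w+\zeta)^\alpha.$$

*Proof:* Since $\sigma\le D$, we have $\zeta\le1$. Apply (10) to each value of $p$, in a game witnessing its compatibility, and take expectations. All these games share $f$ and $\hat g$. Thus $\mathbb E\langle f,z-p\rangle=0$ and $\hat g(z)=\mathbb E\hat g(p)\le0$.

Moreover, $\mathbb E\|\tilde z-p\|^2\ge\sigma^2$ and $\|\tilde z-x\|\le16\gamma\sigma$. Both $\mathbb E\|x-p\|$ and $\mathbb E\|\tilde z-p\|$ are at most $2\sigma$. Jensen's inequality now gives
$$\sigma^2\le8\gamma\ell(\Lambda+6)\sigma^2+\kappa\zeta(w+\zeta)^\alpha,$$
and $8\gamma\ell(\Lambda+6)\le1/2$. ∎

*Lemma 3:* Let $P\subset\mathbb R^m$ be convex with diameter at most $2D$, and let $R\le D$. Suppose that each step replaces $P$ by a convex subset disjoint from $\mathbb B(u,R)$, where $u$ is the centroid of $P+\mathbb B(R/2)$. Then $P$ is empty after $\mathcal O(\log(2D/R))$ steps.

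*Proof:* The new set $P+\mathbb B(R/2)$ is convex and omits $u$, so it lies on one side of a hyperplane through $u$. By Grünbaum's theorem [14], each side of a hyperplane through the centroid of a convex body holds at most the fraction $1-1/e$ of its volume. While $P$ is nonempty, the volume is at least that of $\mathbb B(R/2)$. ∎

In both algorithms $\log(2D/R)=\mathcal O(l_T)$, since $\phi^{-1}(\rho)\ge\min\{1,\rho\}^2/\kappa$.

*Lemma 4:* For $A,d\ge1$, there are an integer $b\ge4$ with $b=\mathcal O(Ad\log(2Ad))$ and points $\xi_1,\dots,\xi_b\in[-1,1]^m$ with the following property. Every compact convex subset of this cube with volume $V>0$ contains one of any $\lceil b/(AdV)\rceil$ consecutive points.

*Proof:* By John's theorem [17], such a set contains an ellipsoid of volume at least $m^{-m}V$. Ellipsoids in $\mathbb R^m$ have finite VC dimension $v_m$. The $\varepsilon$-net theorem [16], [18] states that, if $\varepsilon n\ge8$, then $n$ independent samples miss some ellipsoid of probability mass at least $\varepsilon$ with probability at most $2(2n+1)^{v_m}2^{-\varepsilon n/2}$.

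Draw the points uniformly and take a union bound over the at most $b^2$ windows. With positive probability, every window of $n$ consecutive points meets every compact convex subset of volume at least $C\log(2b)/n$, where $C$ depends only on $m$. Choose $b$ with $b\ge CAd\log(2b)$. ∎

*Lemma 5:* There is a constant $A$, depending only on $m$ and $\gamma$, such that a batch of Algorithm 2 with center $u$ leaves $P\cap\mathbb B(u,R)=\emptyset$.

*Proof:* Suppose that, after the batch, an ambiguous scenario has $\|B\,\mathbb Ep_0-u\|\le R$. Renumber the probes of this batch $1,\dots,b$. Put
$$z_t=\mathbb Ep_t,\quad \sigma_t=\sigma(p_t),\quad w_t=\mathbb E\|B(p_t-z_t)\|,\quad L_{t,t'}=\mathbb E\sum_{l=t+1}^{t'}\|p_l-p_{l-1}\|.$$
By (8), $\|Bz_t-u\|\le2R$ and $\|z_t-x\|\le3\gamma\rho$. For each $t$, we construct $r_t\in(0,R]$ and a compact convex set $E_t\subset\mathbb B(u,4R)$ such that:

(i) $\eta_{t'}\notin E_t$ whenever $t'\ge t$ and $L_{t,t'}\le r_t$;

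(ii) $r_t\operatorname{vol}(E_t)\ge c_0R^{m+1}/d$, where $c_0\in(0,1]$ depends only on $m$ and $\gamma$.

*Step 1: a segment that the probes must avoid.* Fix $t$, and write $w=w_t$ and $\bar\sigma=\max\{\rho,w\}$. Some coordinate of $B(p_t-z_t)$ has mean absolute value at least $w/m$. Let $\varsigma$ be the sign of that coordinate.

For $|\theta|\le\gamma$, multiply the probabilities of the scenario by $1+\theta(\varsigma-\mathbb E\varsigma)\in[3/4,5/4]$. Mark the resulting quantities with a superscript $\theta$. Then
$$z_{t'}^\theta=z_{t'}+\theta\,\mathbb E[\varsigma(p_{t'}-z_{t'})].$$
Hence $\Gamma=\{Bz_t^\theta:|\theta|\le\gamma\}$ is a segment centered at $Bz_t$, with half-length at least $\gamma w/m$.

Let $L_{t,t'}\le r\le R$. Then $\sigma_{t'}\ge\max\{\rho,w-2r\}\ge2\bar\sigma/3$, and
$$\begin{aligned}&\sigma_{t'}^\theta\ge\sqrt{3/4}\,\sigma_{t'}\ge\bar\sigma/2,&&\|z_{t'}^\theta-x\|\le4\gamma\sigma_{t'}\le8\gamma\sigma_{t'}^\theta,\\&w_{t'}^\theta\le2\,\mathbb E^\theta\|B(p_{t'}-z_t)\|\le\tfrac52(w+r),&&\|z_{t'}^\theta-z_t^\theta\|\le\tfrac54r.\end{aligned}\tag{11}$$
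If $\eta_{t'}$ is within $r$ of $Bz_t^\theta$, Lemma 2 applies to the reweighted $p_{t'}$ with $\zeta\le3r\le8\gamma\sigma_{t'}^\theta$. It gives $\bar\sigma^2/4\le36\kappa r(w+r)^\alpha$. Therefore
$$r(w+r)^\alpha\le2\beta\ \Longrightarrow\ \eta_{t'}\notin\Gamma+\mathbb B(r),\qquad\text{where }\beta=\frac{\bar\sigma^2}{300\kappa}.\tag{12}$$
Put $\bar r=\beta^{1/(1+\alpha)}$. Since $R=\gamma\phi^{-1}(\rho)$, $\gamma\le1/300$ and $\bar\sigma\ge\rho$, we have
$$R\le d^{\frac1{m+1}}\bar r,\qquad\text{and}\qquad R\le d^{\frac1m}\beta\bar\sigma^{-\alpha}\ \text{ if }m\ge2.\tag{13}$$

*Step 2: the case $m\ge2$.* Let
$$W=\max\{w,\bar r\},\qquad r_t=\min\{R,\beta W^{-\alpha}\},\qquad E_t=(\Gamma\cap\mathbb B(Bz_t,R))+\mathbb B(r_t).$$
Since $r_t\le\bar r\le W$, (12) gives (i). Also $\operatorname{vol}(E_t)\ge c(\min\{w,R\}+r_t)r_t^{m-1}$, which gives (ii) if $r_t=R$.

Otherwise $r_t=\beta W^{-\alpha}$, and this equals $W$ when $w<\bar r$. Thus
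$$r_t\operatorname{vol}(E_t)\ge c\,\Psi(W),\qquad \Psi(W)=\min\{W,R\}(\beta W^{-\alpha})^m.$$
The function $\log\Psi$ is concave in $\log W$, and $W$ lies between $\bar r$ and $\bar\sigma$. By (13), both $\Psi(\bar r)=\min\{\bar r,R\}\bar r^m$ and $\Psi(\bar\sigma)=R(\beta\bar\sigma^{-\alpha})^m$ are at least $R^{m+1}/d$. This proves (ii).

*Step 3: the case $m=1$.* Let $r_t=\gamma R/(3\sqrt d)$ and $E_t=\mathbb B(Bz_t,r_t)$. Then (ii) holds, and (13) gives $r_t\le\gamma\bar r/3$. If $w\le\bar r$, (12) gives (i).

If $w>\bar r$, the interval $\Gamma$ has half-length at least $3r_t$. By (11), the interval $\{Bz_{t'}^\theta:|\theta|\le\gamma\}$ still contains $E_t$ when $L_{t,t'}\le r_t$. A probe in $E_t$ would give $\zeta=0$ in Lemma 2, contradicting $\sigma_{t'}^\theta>0$. So (i) holds again.

*Step 4: the scenario is too long.* Take $A=8\cdot4^m/c_0$, and let $t\le b/2$. Apply Lemma 4 to $(E_t-u)/(4R)$. By (ii), there is $t'\ge t$ with $\eta_{t'}\in E_t$ and $t'-t<br_t/(8R)$. By (i), $t'>t$ and
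$$L_{t,t'}>r_t>8R(t'-t)/b.$$
Start at $t=1$ and repeat until the index exceeds $b/2$. Adding these inequalities gives $\mathbb EL(p)>8R(b/2-1)/b\ge2R$, contrary to (8). ∎

*Lemma 6:* In an epoch of Algorithm 2, let $p^*$ be the equilibrium of its first round, $e=\|x-p^*\|$, and $x^+$ the next profile. Let $\Delta$ be the equilibrium path length from that round to the first round of the next epoch.

1) In a halving epoch, $e\le8(\rho+\phi(\Delta))/\gamma$.

2) In a doubling epoch, either $\gamma\rho\le2\phi(\Delta)$ or $\|x^+-p^*\|^2\le e^2-\gamma^2\rho^2$.

*Proof:* The true equilibria form a deterministic scenario that starts at $p^*$ and has length at most $\Delta$.

For 1), we may assume that $e\ge\max\{8\rho/\gamma,4\Delta\}$. Some scenario $p$ has $\mathbb EL(p)\le R/2$ and $\|\mathbb Ep_0-x\|<\gamma\rho$. Mix it with the true scenario, giving the latter probability $\nu=8\rho^2/e^2\le1/2$.

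The initial mean of the mixture is within $\gamma\rho+\nu e\le2\gamma\rho$ of $x$. At every index, the true point is at least $e-\Delta-\gamma\rho-R/2\ge e/2$ from $\mathbb Ep_t$. The variance of the mixture is therefore at least $\nu(1-\nu)e^2/4\ge\rho^2$.

By Lemmas 3 and 5, no ambiguous scenario remains at the end of the epoch. Hence $R/2+\nu\Delta>R$, and (9) gives
$$\frac2\gamma\phi(\Delta)\ge\phi\Big(\frac{2\Delta}\gamma\Big)\ge\phi\Big(\frac{\phi^{-1}(\rho)}\nu\Big)\ge\frac\rho{\sqrt\nu}=\frac e{\sqrt8}.$$

For 2), if $\Delta>R/2$, then $\rho=\phi(R/\gamma)\le2\phi(\Delta)/\gamma$. Otherwise $p^*\in S$. The unit vector $n$ from $x$ toward its projection then satisfies $\langle n,p^*-x\rangle\ge\gamma\rho$. Expanding $\|x+\gamma\rho n-p^*\|^2$ proves the claim. ∎

The last lemma is used for the lower bounds.

*Lemma 7:* Let $1\le k\le m$ and $r>0$. Suppose that two points of $\mathbb R^k$ are given for each of $d$ rounds. There are $a_1,\dots,a_d\in\mathbb R^k$, each at maximum-norm distance at least $r$ from both points of its round, such that $L(a)$ and all $\|a_t\|$ are $\mathcal O(rd^{1/(k+1)})$.

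*Proof:* Let $n=\lceil d^{1/(k+1)}\rceil$. Say that a given point blocks a point of $2r\mathbb Z^k$ if their maximum-norm distance is less than $r$. Each given point blocks at most one. Hence some $a\in2r\{0,\dots,n-1\}^k$ is blocked in at most $2d/n^k\le2n$ rounds. Use $a$ in all other rounds. When $a$ is blocked, use a free point among $a+2r\mathbf e_1$ and $a+4r\mathbf e_1$. The length is at most $16rn$. ∎

### B. Proof of Theorem 1

Since $\mathcal R_e^T\le DT$, we may assume that $d\le T$. Both algorithms then have epoch length $n_0=\mathcal O(d\,l_T^2)$, with $n_0\ge d$. We may likewise assume that $n_0\le T$.

Extend the sequence of games by repeating game $T$, and put $K=\lceil T/n_0\rceil$. For either algorithm, let $e_k$ and $\Delta_k$ be the initial error and the path length of epoch $k$, defined as in Lemma 6. We shall prove
$$\sum_{k\le K}e_k=\mathcal O\Big(\vartheta\Big(1+\sum_{k\le K}\phi(\Delta_k)\Big)\Big),\tag{14}$$
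with $\vartheta=1$ for Algorithm 1 and $\vartheta=l_T$ for Algorithm 2. This suffices, because $\mathcal R_e^T\le Dd+n_0\sum_{k\le K}(e_k+\Delta_k)$ and, by (9),
$$n_0\sum_{k\le K}\phi(\Delta_k)\le6T\phi(n_0\Theta/T)\le6(n_0/d)\,T\phi(d\Theta/T).$$

*Algorithm 1.* For every probe and every $z\in\Omega$, with $p=x_t^*$ and $\zeta=\|\eta_t-Bz\|$,
$$\tfrac12\|z-p\|^2\le\langle f_t,z-p\rangle+\Lambda[\hat g_t(z)]_++G\zeta+\tfrac M2\|z-x\|^2.\tag{15}$$
For $\zeta\le1$, this follows from (10), using $\|\tilde z-p\|^2\ge\|z-p\|^2-2D\zeta$ and
$$\ell\|\tilde z-x\|\,\|\tilde z-p\|\le\tfrac{\ell^2}2\|z-x\|^2+\tfrac12\|z-p\|^2+3\ell D\zeta.$$
For $\zeta>1$, apply the case just proved with $Bz$ in place of $\eta_t$. Replacing $H_t(x,Bz)$ by $f_t$ costs at most $\kappa D\le G\zeta$.

The dual function (6) has gradient $(\eta_t-By_t,\hat g_t(y_t))$ at its maximizer. Hence $\lambda_t\hat g_t(y_t)=\Lambda[\hat g_t(y_t)]_+$ and $\langle\pi_t,\eta_t-By_t\rangle=G\|\eta_t-By_t\|$. The objective in (6) is $M$-strongly convex in $y$, and $\hat g_t(x_t^*)\le0$. Comparing its values at $y_t$ and $x_t^*$, and using (15) with $z=y_t$, gives
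$$(M+1)\|y_t-x_t^*\|^2\le M\|x-x_t^*\|^2+2\langle\pi_t,\eta_t-Bx_t^*\rangle.\tag{16}$$

Now consider a batch at radius $R$, and a sequence $q$ with $q_0\in\mathbb B(u,R)$ and $L(q)\le R$. It stays in $\mathbb B(u,2R)$, and it moves at most $r$ during one of the passes through the net. Some probe of that pass has $\|\eta_t-q_t\|\le2r$, so $\langle\pi_t,\eta_t-q_t\rangle\le2Gr$. The batch therefore removes $\mathbb B(u,R)$ from $P$. By Lemma 3, every search ends with $P$ empty.

For any $q$ admitted in (7), take the smallest $R\in\mathcal D$ with $R\ge L(q)$. We obtain
$$\min_t\langle\pi_t,\eta_t-q_t\rangle\le4Gd^{-\frac1{m+1}}\big(L(q)+2^{-j_0}D\big).$$
The expression in (7) is linear in $\omega$ and concave in $q$, on compact convex sets. By the minimax theorem, the same bound holds for $\sum_t\omega_t\langle\pi_t,\eta_t-q_t\rangle$, for all these $q$ at once.

If $\Delta_k\le D$, take $q_t=Bx_t^*$ and average (16) with the weights $\omega_t$. Convexity of the norm gives
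$$e_{k+1}\le\Big(\sum_t\omega_t\|y_t-x_t^*\|^2\Big)^{1/2}+\Delta_k\le\sqrt{\tfrac M{M+1}}\,e_k+\mathcal O\big(\phi(\Delta_k)+1/T\big).$$
The resulting bound on $e_{k+1}$ is trivial if $\Delta_k>D$. Summing over $k$ proves (14).

*Algorithm 2.* By Lemma 6, $e_{k+1}\le e_k+3\phi(\Delta_k)$ in every epoch. Thus the numbers $a_k=|e_{k+1}-e_k|+\phi(\Delta_k)$ satisfy
$$\sum_{k\ge1}a_k\le D+7\sum_{k\le K}\phi(\Delta_k).$$
Put $\varepsilon=(\gamma^2/256)^2$. We claim that
$$\varepsilon e_k\le2^{-j_0}D+\sum_{j=k}^{k+j_0}a_j.\tag{17}$$
Summing (17) over $k\le K$ proves (14).

Suppose that (17) fails, and let $k\le j\le k+j_0$. Then $e_k/2\le e_j\le2e_k$. If epoch $j$ is a halving epoch, Lemma 6 gives
$$\rho_j\ge\gamma e_k/32>2^{-j_0}D.$$
If it is a doubling epoch, then either $\gamma\rho_j\le2\varepsilon e_k$ or
$$\gamma^2\rho_j^2\le2e_j(e_j-e_{j+1}+\Delta_j)\le4\varepsilon e_k^2.$$
In both cases $\rho_j\le\gamma e_k/128<D$.

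Consecutive scales differ by a factor of at most two, so these $j_0+1$ epochs all have the same type. None of their scale changes is skipped. But $\mathcal D$ permits at most $j_0$ consecutive changes in one direction. This contradiction proves (17). ∎

### C. Proof of Theorem 2

Let $d=\tau+1$. All strategies are scalar, with $\Omega_i=[-1,1]$ for $i\le m+1$ and $\Omega_i=\{0\}$ otherwise. Take $g_{i,t}\equiv-1$. It suffices to specify continuous maps $H_{i,t}$, since each arises from the cost
$$h_{i,t}(x_i,s)=\int_0^{x_i}H_{i,t}\big(y,s+B_i(y-x_i)\big)\,dy.$$
The maps below are Lipschitz, so monotonicity can be checked on their Jacobians almost everywhere.

Divide time into blocks of $d$ rounds. All strategies and estimates in a block are determined by feedback from earlier blocks. We may therefore choose the games of a block with knowledge of them. We prove one bound for each entry of (4), and use the construction that gives the largest.

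*Step 1: the term $d(1+\Theta)$.* With any $B$, use $H_t^\pm(x,\eta)=2x\mp\mathbf e_1$, whose equilibrium is $\pm\mathbf e_1/2$. In each of the first $1+\lfloor\Theta\rfloor$ blocks, choose the sign so that $|x_{1,t}-x_{1,t}^*|\ge1/2$ in at least half the rounds. Then keep the sign fixed. The regret of player 1 in a round is $(x_{1,t}-x_{1,t}^*)^2$. Thus $\mathcal R_e^T$ and $\mathcal R_1^T$ are both at least $\min\{T,d(1+\Theta)\}/16$.

We may now assume that $d\le T$ and $0<v=d\Theta/T\le1$. For a given $k$, put $r=c_1vd^{-1/(k+1)}$. If $c_1\le1$ is a small enough constant, applying Lemma 7 in every block gives a path $(a_t)$ of total length at most $\Theta$, with $\|a_t\|\le1/2$.

Each remaining step proves a bound $c\,\epsilon T$ for a specified $\epsilon$. We may assume that $\epsilon\ge8r$, since otherwise Step 1 already gives that bound.

*Step 2: the second entry of (4).* Take $k=m$ and
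$$s(x)=\big((x_1+x_2)/\sqrt2,\,x_3,\dots,x_{m+1}\big),\qquad \mathbf n=(\mathbf e_1-\mathbf e_2)/\sqrt2\in\ker B.$$
Let $a_t$ avoid the estimates of players 1 and 2. With $\epsilon=\frac12\min\{1,\sqrt{\kappa r^{1+\alpha}}\}$, define
$$H_t^\pm(x,\eta)=2(x-B^\top a_t)+\frac{\epsilon^2}{r^2}B^\top\Pi_{\mathbb B(r)}(\eta-a_t)\mp2\epsilon\Big[1-\frac{\|\eta-a_t\|}r\Big]_+\mathbf n.$$

Where $\|Bx-a_t\|<r$, the quadratic form of the Jacobian of $F_t^\pm$ in a direction $y$ is at least
$$2\|y\|^2+\frac{\epsilon^2}{r^2}\|By\|^2-\frac{2\epsilon}r\|By\|\,|\langle\mathbf n,y\rangle|\ge\|y\|^2.$$
Where $\|Bx-a_t\|>r$, it is at least $2\|y\|^2$. Changing $\eta$ by a distance $\delta$ changes $H_t^\pm$ by at most $4(\epsilon/r)^2\min\{\delta,r\}\le\kappa\delta^\alpha$. The equilibrium is $B^\top a_t\pm\epsilon\mathbf n\in\Omega$, where $F_t^\pm$ vanishes. With either sign fixed for all time, the assumptions therefore hold and the path length is at most $\Theta$.

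The term containing the sign affects only players 1 and 2, and it vanishes at their estimates. By induction over blocks, both signs produce the same feedback and the same play. For one sign, $|x_{1,t}-x_{1,t}^*|\ge\epsilon/\sqrt2$ in at least half the rounds. Hence $\mathcal R_e^T\ge c\,\epsilon T$.

For the regret, the derivative of $J_{1,t}(\cdot,x_{-1,t}^*)$ at $x_{1,t}^*+y$ has the sign of $y$. For $|y|\ge\sqrt2r$, its magnitude is at least $\epsilon^2/(\sqrt2r)-\sqrt2\epsilon\ge\epsilon^2/(2r)$. Every round thus has nonnegative regret, and each round just counted has regret at least $\epsilon^3/(4r)$. If $\alpha=0$, then $\epsilon^2/r\ge1/4$, so $\mathcal R_1^T\ge\epsilon T/32$. In that case also $\|F_t^\pm\|=\mathcal O(\kappa)$ on $\Omega$.

*Step 3: the third entry of (4), for $m\ge2$.* Take $k=m-1$, $s(x)=(x_1,\dots,x_m)$ and
$$\epsilon=\min\{1/2,\ (\kappa r/2000)^{1/(2-\alpha)}\}.$$
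Let $a_t$ avoid the first $m-1$ coordinates of the estimate of player $m$, and put $\bar a_t=(a_t,0)\in\mathbb R^m$.

In round $t$, let $u=\eta_{m,t}-\bar a_t$. Choose $j<m$ with $|u_j|\ge r$, and let $u'=\eta_{j,t}-\bar a_t$. Choose $\varrho\in\{2\epsilon,4\epsilon,8\epsilon\}$ so that neither $\|u\|$ nor $\|u'\|$ lies in $(\varrho,2\varrho)$. Put $\theta=u_m'$ if $\|u'\|\le\varrho$, and $\theta=0$ otherwise. For $y\in\mathbb R^m$, define
$$\begin{aligned}V^\pm(y)&=-\frac{\theta\pm\epsilon}{u_j}\big((y_m\mp\epsilon)\mathbf e_j-y_j\mathbf e_m\big)\mp\epsilon\mathbf e_m,\\ \chi(y)&=\min\{1,[2-\|y\|/\varrho]_+\},\qquad U(y)=\Pi_{\mathbb B(2\varrho)}(y)-\Pi_{\mathbb B(\varrho/2)}(y),\\ Z^\pm&=\chi V^\pm+(64\epsilon/r)\,U,\qquad H_t^\pm(x,\eta)=x-B^\top\bar a_t+B^\top Z^\pm(\eta-\bar a_t).\end{aligned}$$

The Jacobian of $V^\pm$ is skew-symmetric with norm at most $9\epsilon/r$. On $\mathbb B(2\varrho)$, we have $\|V^\pm\|\le23\varrho\epsilon/r$. Hence $\chi V^\pm$ is $(32\epsilon/r)$-Lipschitz, and the symmetric part of its Jacobian vanishes off the shell $\varrho\le\|y\|\le2\varrho$.

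The map $U$ is monotone and 1-Lipschitz, and its Jacobian is at least $I/2$ on that shell. Thus $Z^\pm$ is monotone and $F_t^\pm$ is strongly monotone with constant one.

Moreover, $Z^\pm$ is $(96\epsilon/r)$-Lipschitz and has norm at most $1000\epsilon^2/r$. Changing $\eta$ by a distance $\delta$ therefore changes $H_t^\pm$ by at most $2000(\epsilon/r)\min\{\delta,\epsilon\}\le\kappa\delta^\alpha$. Since $Z^\pm(\pm\epsilon\mathbf e_m)=\mp\epsilon\mathbf e_m$, the equilibrium is $B^\top(\bar a_t\pm\epsilon\mathbf e_m)\in\Omega$. Its path length is at most $\Theta$.

Only the feedback of players $j$ and $m$ could depend on the sign. At each of their estimates, $\chi$ is zero or one. When it is one, the relevant components are, respectively,
$$V_j^\pm(u')=-\frac{\theta^2-\epsilon^2}{u_j},\qquad V_m^\pm(u)=\theta.$$
Neither depends on the sign. Both signs again produce the same play, while their equilibria are $2\epsilon$ apart in every round. For one of them, $\mathcal R_e^T\ge\epsilon T$.

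The largest of the bounds from Steps 1–3 is at least $c\min\{T,d+T\phi(v)\}=c\,\mathcal M_d$. When $\alpha=0$, the second entry of (4) dominates the third, so Steps 1 and 2 give the same bound for $\mathcal R_1^T$. ∎
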